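# Nearly Minimax Optimal Reinforcement Learning with Linear Function Approximation Requires $d^2H$ Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a learner needs in episodic inhomogeneous linear Markov Decision Processes (MDPs) with feature dimension $d$, episode length $H$ and $T$ steps. Hu, Chen and Huang (2022) obtain the minimax regret $\widetilde O(Hd\sqrt T)$ with a stated space complexity of $O(d^2H+d|\mathcal A|T)$. We prove that the term $d^2H$ cannot be improved: every algorithm with this regret keeps $\widetilde\Omega(d^2H)$ bits between episodes. With $d^{2-\varepsilon}H$ bits, for any fixed $\varepsilon>0$, the regret is $\Omega(\sqrt{H^2d^3T})$. The whole factor $\sqrt d$ that separates their algorithm from LSVI-UCB therefore returns, even if all initial states are announced in advance. In linear mixture MDPs the same budget forces regret $\Omega(\sqrt{Hd}\,T^{3/4})$ for polynomially large $T$, whereas $\widetilde O(d^2H)$ bits suffice for $\sqrt T$ regret. The main tool is an information inequality for Gaussian matrices that handles all stages jointly, however the learner divides its memory among them.

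## 1. Introduction

The minimax regret of linear MDPs is $\widetilde\Theta(Hd\sqrt T)$ in the large-sample regime. The lower bound is due to Zhou et al. (2021). It is attained by LSVI-UCB++ (He et al., 2023), VO$Q$L (Agarwal et al., 2023) and the corrected LSVI-UCB$^+$ (Hu et al., 2022).

Hu et al. also report a space complexity, $O(d^2H+d|\mathcal A|T)$. Its first term pays for $d\times d$ Gram matrices at each of the $H$ stages. An optimal policy is described by only $dH$ numbers, so one might hope to sketch these matrices, or to keep a few of them and serve the stages in turn. Quadratic space lower bounds for linear regression do not exclude this, since $d^2H$ can be much larger than $d^2$.

We show that no such scheme preserves the minimax regret. Table 1 places our bounds among the known results.

**Table 1.** Memory and leading regret terms. The ranges of $T$ for our bounds are in Corollary 6.2.

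| Result | Memory | Regret |
|---|---|---|
| *Linear MDP* | | |
| LSVI-UCB (Jin et al., 2020) | $O(d^2H+d\lvert\mathcal A\rvert T)$ reals | $\widetilde O(\sqrt{H^3d^3T})$ |
| LSVI-UCB$^+$ (Hu et al., 2022) | $O(d^2H+d\lvert\mathcal A\rvert T)$ reals | $\widetilde O(Hd\sqrt T)$ |
| Lower bound (**this paper**) | $d^{2-\varepsilon}H$ bits | $\Omega(\sqrt{H^2d^3T})$ |
| *Linear mixture MDP* | | |
| UCRL-VTR$^+$ (Zhou et al., 2021) | $O(d^2H)$ reals | $\widetilde O(\sqrt{H^2d^2T+H^3dT})$ |
| Lower bound (**this paper**) | $d^{2-\varepsilon}H$ bits | $\Omega(\sqrt{Hd}\,T^{3/4})$ |
| *Both models* | | |
| Lower bound (Zhou et al., 2021) | unlimited | $\Omega(Hd\sqrt T)$ |

We make three contributions.

- We prove a trade-off between memory and regret in both models. It implies that regret $\rho Hd\sqrt T$ needs $\Omega(d^2H/\rho^2)$ bits whenever $\rho\ll d^{1/4}$.
- We show that the loss below this threshold is abrupt. A polynomial saving in memory costs a full factor $\sqrt d$ in linear MDPs. In linear mixture MDPs it changes the exponent of $T$, and there an upper bound matches the threshold.
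- We bound the information that a short message carries about many Gaussian matrix–vector products. The bound can be applied recursively.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $[x]_{[a,b]}$ for $x$ clipped to $[a,b]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_\Lambda^2=x^\top\Lambda x$. The point mass at $s$ is $\delta_s$. Mutual information $I$ and the divergence $\mathrm{KL}$ are in nats. A Gaussian vector or matrix has independent $N(0,1)$ entries.

## 2. Related Work

**RL with Limited Space.** Zanette and Wainwright (2022) obtain $\sqrt T$ regret in linear MDPs with $\widetilde O(d^3H^2)$ storage, for i.i.d. initial states. John et al. (2024) study variants of LSVI-UCB that store fewer samples. Both works give upper bounds. Our instances borrow the hypercube of actions and the chain with a rewarding sink from Zhou et al. (2021).

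**Memory Lower Bounds.** After the work of Raz (2016) on parity learning, quadratic memory was shown to matter in linear regression (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026). Related trade-offs hold in convex optimization (Marsden et al., 2022; Menart et al., 2026). Three works are closest to ours.

- Dagan et al. prove that solving a streamed linear system takes $\Omega(d^2)$ bits.
- Blanchard (2024) amplifies a memory lower bound for feasibility problems through nested periods. Our recursion uses the same broad idea.
- Chen et al. (2022) show that continual PAC learning needs memory growing with the number of tasks.

These results do not concern regret in MDPs. To our knowledge, none gives a bound that grows as $d^2$ times the horizon.

We also use an idea from bounded-storage cryptography (Maurer, 1992; Dziembowski, 2006): a long ciphertext is withdrawn before its key becomes available.

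## 3. Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, known rewards $r_h\in[0,1]$ and unknown kernels $\mathbb P_h$, $h\in[H]$. The value functions $V_h^\pi$ and $V_h^*$ are the usual ones.

**Definition 3.1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, the rewards are linear in $\phi$ and $\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. Moreover $\|\int v\,d\mu_h\|\le\sqrt d$ whenever $\|v\|_\infty\le1$.

**Definition 3.2 (Linear Mixture MDP).** For known $\mathbb R^d$-valued measures $\phi(\cdot\mid s,a)$, we have $\mathbb P_h(\cdot\mid s,a)=\langle\phi(\cdot\mid s,a),\theta_h\rangle$ with $\|\theta_h\|\le3$. Moreover $\phi_V(s,a)=\int V\,d\phi(\cdot\mid s,a)$ has norm at most $1$ for every $V:\mathcal S\to[0,1]$.

**Learning Protocol.** In episode $k\in[K]$ the learner chooses a policy $\pi^k$ and runs it from a given state $s_1^k$. We put $T=KH$ and
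$$\operatorname{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Definition 3.3 ($M$-bit Learner).** The learner has a memory state $W^k\in\{0,1\}^M$, with $W^1$ fixed. The policy $\pi^k$ is a function of $W^k$. The state $W^{k+1}$ is a function of $W^k$ and the trajectory of episode $k$. These measurable functions may depend on $k$, $K$, the features, the rewards and a random seed.

Only what is carried between episodes is charged. Computation, working space and randomness are free.

## 4. Memory in Linear MDP

### 4.1 What Optimistic Learning Stores

LSVI-UCB$^+$ keeps a weighted Gram matrix $\Lambda_h$ for each stage. This matrix records which directions of the parameter are already known. It is what allows data from one initial state to be used at another. We will make this transfer impossible for a learner with small memory.

### 4.2 Barriers to a $d^2H$ Lower Bound

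**4.2.1 Shared Memory.** When $M\gg d^2$, the learner can run exact least squares at many stages of its choice. No single stage is hard for it. It can also reassign memory over time or encode several stages together. The proof must therefore treat the stages jointly.

**4.2.2 The Rank Constraint.** Streaming lower bounds let an adversary choose the data. In a linear MDP, every state after the first comes from a fixed kernel of rank $d$. Such a kernel has at most $d$ mutually singular rows. Hence at most $d$ separate problems can be presented at a stage. To lose a factor $\sqrt d$, we make each of $\Omega(d)$ problems as hard as a new problem of dimension $\Omega(d)$, although all of them share one $d$-dimensional parameter.

## 5. Hard Instances for Linear MDPs

Let $d\ge8$, $3\le H\le e^d$ and $G=\lfloor H/2\rfloor$. The construction has a depth $m\ge0$, an arity $J$ and a dimension $n$. Put $P=J^m$, $N=nG$ and $\iota=3^{-m}/100$. We require
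$$2^mn\le d/2,\qquad P\le\sqrt T/(Hd),\tag{1}$$
and, if $m\ge1$,
$$J\mid n,\qquad 4^m\iota^{-2}\le J\le\sqrt n,\qquad M\le\iota^2n^2G/J.\tag{2}$$

### 5.1 A Tree of Hidden Parameters

Take the complete $J$-ary tree of depth $m$ with root $\varnothing$. The children of $v$ are $v1,\dots,vJ$. A node $u$ of height $t$ carries a vector $x_u\in\mathbb R^{n_t}$, where $n_t=2^tn$. The tree is built from the leaves up, using independent Gaussian *primitive variables* $x_\ell,\beta_u,E_u$.

- At a leaf $\ell$, draw $x_\ell\in\mathbb R^n$.
- At a non-root node $u$ of height $t$, draw a key $\beta_u\in\mathbb R^{n_t/J}$ and a matrix $E_u\in\mathbb R^{n_t\times n_t/J}$. Set
$$\rho_u=\|\beta_u\|,\qquad\kappa_u=\beta_u/\rho_u,\qquad C_u=x_u\kappa_u^\top+E_u(\mathbf I-\kappa_u\kappa_u^\top).$$
- At an internal node $v$, set $x_v=\big(J^{-1/2}\sum_jx_{vj},\ \beta_{v1},\dots,\beta_{vJ}\big)$.

By induction, each $x_v$ is Gaussian. Given $\beta_u$, the matrix $C_u$ is Gaussian. Thus $C_u$, $\kappa_u$ and $\rho_u$ are independent, and $x_u=C_u\kappa_u$.

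For a child $vj$, define
$$D_{vj}=\Big[\sqrt J\,\mathbf I,\ -\tfrac{C_{v1}}{\rho_{v1}},\ \dots,\ 0,\ \dots,\ -\tfrac{C_{vJ}}{\rho_{vJ}}\Big],$$
where the block of $vj$ itself is replaced by zero. Then
$$D_{vj}x_v=\sum_ix_{vi}-\sum_{i\ne j}x_{vi}=x_{vj}.$$
For a leaf $\ell$ with path $\varnothing,u_1,\dots,u_m=\ell$, let $F_\ell=D_{u_m}\cdots D_{u_1}$, with $F_\ell=\mathbf I$ if $m=0$. It follows that
$$F_\ell\,x_\varnothing=x_\ell.\tag{3}$$
The matrix $F_\ell$ is independent of $x_\ell$, because it involves only subtrees that do not contain $\ell$.

We use $G$ independent copies of this tree, indexed by $g\in[G]$. From now on, a symbol without the index $g$ denotes all copies together. For example, $x_\ell\in\mathbb R^N$.

### 5.2 Transition Kernels

The episodes are split into $P$ *phases* of length $\tau=\lfloor K/P\rfloor\ge K/(2P)$, one for each leaf in lexicographic order. Leftover episodes repeat the last initial state, and we ignore their nonnegative regret. Set
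$$B=(19J)^{m/2},\qquad\alpha=19^{-m/2}/100,\qquad\Delta=\alpha\sqrt{G/\tau},$$
$$\chi_{\ell,g}=\mathbb 1\{\|F_{\ell,g}\|\le B\},\qquad A_{\ell,g}=\chi_{\ell,g}F_{\ell,g}/B,\qquad w_g=\Delta B\sqrt n\,x_{\varnothing,g}.$$
For $g\notin[G]$, let $A_{\ell,g}=0$ and $w_g=0$.

Let $\mathcal B$ be the set of $n\times n_m$ matrices of norm at most $1$. The action set is $\{\pm1\}^n$. Put $\psi(A,a)=A^\top a/\sqrt n$, which has norm at most $1$ for $A\in\mathcal B$. By (3),
$$\langle\psi(A_{\ell,g},a),w_g\rangle=\Delta\chi_{\ell,g}\langle a,x_{\ell,g}\rangle.\tag{4}$$

There are two absorbing states $s^+$ and $s^-$, and the reward is $\mathbb 1\{s=s^+\}$. Every other state *displays* a matrix $A\in\mathcal B$ and has a *successor*. From such a state at stage $h$, the agent moves to the successor with probability $1-p_h$. Otherwise it exits. An exit leads to $s^+$ with probability $\sigma(\langle\psi(A,a),w_{h-1}\rangle)$ and to $s^-$ otherwise. Here
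$$\sigma(u)=\tfrac12+[u]_{[-1/4,1/4]},\qquad p_1=0,\qquad p_{g+1}=\tfrac1{G-g+1}\quad(g\in[G]),$$
and $p_h=1$ for $h>G+1$. The exit therefore occurs at stage $g+1$, with $g$ uniform on $[G]$.

The two models differ only in the non-absorbing states.

- **Linear MDP.** The states are pairs $(\ell,A)$ of a leaf and a matrix in $\mathcal B$. Such a state displays $A$, and its successor at stage $h$ is $(\ell,A_{\ell,h})$. Phase $\ell$ starts from $(\ell,0)$, which does not depend on the random tree.
- **Linear mixture MDP.** The states are tuples $(A_0,\dots,A_G)\in\mathcal B^{G+1}$. Such a state displays $A_0$, and its successor is $(A_1,\dots,A_G,0)$. Phase $\ell$ starts from $(0,A_{\ell,1},\dots,A_{\ell,G})$.

Appendix D checks that, with high probability, the clipping in $\sigma$ is inactive and Definitions 3.1 and 3.2 hold.

## 6. Main Results

### 6.1 Statistical Complexity with Bounded Memory

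**Theorem 6.1 (Regret Lower Bound).** For every integer $m\ge1$ there is $c_m\in(0,1]$ with the following property. Let $d\ge8$, $3\le H\le e^d$, $M\ge1$, and
$$1\le Q\le\min\Big\{\Big(\frac{d^2H}M\Big)^m,\ d^{m/2},\ \frac{\sqrt T}{Hd}\Big\}.$$

(a) Suppose $Q\le d$. There is a family of linear MDPs with common features, common rewards and a common sequence of initial states taking at most $Q$ values, such that every $M$-bit learner has
$$\mathbb E[\operatorname{Regret}(K)]\ge c_mHd\sqrt{QT}$$
on some member of the family.

(b) Without the restriction $Q\le d$, the same bound holds for a family of linear mixture MDPs with common features and rewards. Each member has its own sequence of initial states, fixed before the interaction.

*Proof Sketch.* By (4), phase $\ell$ consists of $G$ linear bandits with joint parameter $x_\ell$. On average over phases, the learner enters the phase with at most $N/20$ nats of information about these $N$ coordinates (Lemma 7.2). It then pays as much as in a new MDP, namely $\Omega(Hn\sqrt{T/P})$ (Lemma 7.3). We sum over the phases and choose $P\asymp Q$ and $n\asymp d$. The full proof is in Appendix D. ∎

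**Corollary 6.2.** Fix $\varepsilon\in(0,1/2]$ and $\nu\ge2$. Let $d,H$ be as above and $M\le d^{2-\varepsilon}H$. The worst-case expected regret of every $M$-bit learner is

- $\Omega_\varepsilon(\sqrt{H^2d^3T})$ in linear MDPs, for all $T\ge H^2d^4$;
- $\Omega_{\varepsilon,\nu}(\sqrt{Hd}\,T^{3/4})$ in linear mixture MDPs, for $H^2d^2\le T\le H^2d^\nu$.

*Proof.* In the first case take $Q=d$ and $m=\lceil1/\varepsilon\rceil$. In the second take $Q=\sqrt T/(Hd)$ and $m=\lceil\nu/\varepsilon\rceil$. ∎

**Remark 6.3.** The first range contains the whole regime $T\ge H^{10}d^{16}$ in which LSVI-UCB$^+$ is minimax optimal. The extra factor $\sqrt d$ is therefore caused by memory alone. For example, when $H=d$, even $d^{2.99}$ bits do not avoid it.

### 6.2 Space Complexity

**Corollary 6.4 (Space Lower Bound).** Let $d,H$ be as above, $T\ge H^2d^3$ and $1\le\rho<c_1d^{1/4}$. In either model, a learner with worst-case expected regret at most $\rho Hd\sqrt T$ has
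$$M\ge c_1^2\,d^2H/\rho^2 .$$

*Proof.* We may assume $M\le d^2H$. Theorem 6.1 with $m=1$ and $Q=\min\{d^2H/M,\sqrt d\}$ gives $\rho\ge c_1\sqrt Q$. The assumption on $\rho$ excludes $Q=\sqrt d$. ∎

Hence, for $H$ and $T$ polynomial in $d$, regret $\widetilde O(Hd\sqrt T)$ needs $\widetilde\Omega(d^2H)$ bits. In linear mixture MDPs this matches UCRL-VTR$^+$, which keeps $O(d^2H)$ reals and is minimax optimal for $d\ge H$ and large $T$. The next statement gives an upper bound in bits. It is UCRL-VTR (Ayoub et al., 2020) with rounding.

**Proposition 6.5.** In linear mixture MDPs, $O(d^2H\log(dT))$ bits suffice for expected regret $\widetilde O(\sqrt{H^3d^2T})$.

*Proof.* See Appendix E. ∎

For $H$ polynomial in $d$, Corollary 6.2 rules out every bound $\mathrm{poly}(d,H)\sqrt T$ with $d^{2-\varepsilon}H$ bits. The memory needed for such a bound in linear mixture MDPs is thus $d^{2\pm o(1)}H$.

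## 7. Mechanism Towards the Lower Bound

In this section we fix the learner's seed and draw the tree at random. In both models, (4) shows that an episode $k$ of phase $\ell$ takes the following form.

1. The policy assigns actions $a_1,\dots,a_G$ to the states displaying $A_{\ell,1},\dots,A_{\ell,G}$. These actions are functions of $(W^k,F_\ell)$.
2. Fresh noise generates a uniform $g\in[G]$ and a bit $y$ with mean $\sigma(\Delta\chi_{\ell,g}\langle a_g,x_{\ell,g}\rangle)$.
3. The state $W^{k+1}$ is a function of $(W^k,F_\ell,g,y)$.

### 7.1 Leakage of Gaussian Products

The vector $x_u$ lies in the column space of $C_u$, whose dimension is a fraction $1/J$ of the total. A learner that remembers $C_u$ thus has little left to learn about $x_u$. However, $C_u$ is erased from the features exactly while $x_u$ is in use. The next lemma bounds the value of an incomplete record.

**Lemma 7.1.** For $g\in[G]$, let $C_g$ be a $Jb\times b$ Gaussian matrix and let $\kappa_g$ be uniform on the unit sphere of $\mathbb R^b$, all independent. Let $x=(C_g\kappa_g)_g$. Let $W$ be any random variable with at most $2^M$ values, and put $L=I(\kappa;W\mid C)$. For every even integer $q$ with $2\le q\le b/4$,
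$$I(x;W)\le3JL+\frac Mq+2JGq+Gb\sqrt J .$$

*Proof.* See Appendix A. ∎

The budget $M$ appears once, rather than once for each $g$. This is the source of the factor $H$ in our results.

### 7.2 Leakage along the Tree

Let $\Omega_u$ collect the primitive variables in the subtree of $u$, including $(\beta_u,E_u)$. Put $Y_u=(C_u,\rho_u)$. Let $R_\varnothing$ be trivial, and define
$$R_{vj}=\big(R_v,\ (\Omega_{vi})_{i<j},\ (Y_{vi})_{i>j}\big).$$
Then $R_u$ is independent of $\Omega_u$, and $F_\ell$ is a function of $R_\ell$. Let $W_v$ be the memory state at the start of the first phase in the subtree of $v$, and set
$$I_v=I(x_v;W_v\mid R_v).$$

**Lemma 7.2.** The average of $I_\ell$ over the leaves is at most $N/20$.

*Proof.* See Appendix B. ∎

The information about a parent is shared among the keys of its $J$ children. This cancels the factor $J$ in Lemma 7.1. Each level thus multiplies the number of phases by $J$, but the inherited leakage only by $3$.

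### 7.3 Regret within a Phase

Define the loss of an episode in phase $\ell$ by
$$\mathrm{Loss}=\sum_{g=1}^G\chi_{\ell,g}\big(\|x_{\ell,g}\|_1-\langle a_g,x_{\ell,g}\rangle\big).$$

**Lemma 7.3.** The average of $\mathbb E[\mathrm{Loss}]$ over the $P\tau$ episodes is at least $N/5$.

*Proof.* See Appendix C. ∎

Conditioning on the memory destroys the product form of the prior, so the usual coordinatewise argument does not apply. Instead, we bound the information gained in a phase by the error of an auxiliary online predictor.

## 8. Conclusion

Minimax optimal regret requires $\widetilde\Omega(d^2H)$ bits in linear MDPs and in linear mixture MDPs. For mixtures, known algorithms match this order. For linear MDPs, it shows that the first term in the space bound of Hu et al. is necessary. We do not prove that $\widetilde O(d^2H)$ bits suffice there. Our instances have exponentially many actions, as in the classical lower bound. They also need the initial state to change, so they say nothing new about a single fixed initial state.

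# Appendices

Appendices A–C prove the lemmas of Section 7. Appendix D proves Theorem 6.1, and Appendix E proves Proposition 6.5. Appendix F states the standard facts that we use.

## A. Leakage of Gaussian Products

*Proof of Lemma 7.1.* Since $\kappa$ is independent of $C$, we have $L=I(\kappa;C,W)$. Given $(C,W)$, draw $\kappa^1,\dots,\kappa^q$ independently from the conditional law of $\kappa$. Each triple $(C,W,\kappa^i)$ has the law of $(C,W,\kappa)$, and $I(\kappa^i;C,W,\kappa^{<i})=L$.

Let $U_g=[\kappa_g^1,\dots,\kappa_g^q]$ and $\Gamma_g=U_g^\top U_g$. The chain rule gives
$$I(\kappa^i;\kappa^{<i})\le L,\qquad I(C;W,U)\le M+qL.\tag{5}$$

**Bounding the determinants.** We have $\det\Gamma_g=\prod_{i\le q}\lambda_{g,i}$, where $\lambda_{g,i}$ is the squared distance from $\kappa_g^i$ to the span of $\kappa_g^{<i}$.

The squared distance from a uniform unit vector to a fixed subspace of dimension at most $q$ stochastically dominates $\lambda\sim\mathrm{Beta}(c,q/2)$, where $c=(b-q)/2\ge3b/8$. Also,
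$$\mathbb E\lambda^{-b/4}=\prod_{j=0}^{q/2-1}\frac{c+j}{c-b/4+j}\le3^{q/2}\le e^q.$$
The components of $\kappa^i$ are marginally independent and uniform. Lemma F.1, applied to $(\kappa^{<i},\kappa^i)$, therefore gives
$$\frac b4\,\mathbb E\sum_g\log\frac1{\lambda_{g,i}}\le L+Gq.$$
Summing over $i$,
$$\mathbb E\sum_g\log\frac1{\det\Gamma_g}\le\frac{4q(L+Gq)}b.\tag{6}$$
In particular, every $\Gamma_g$ is almost surely invertible.

**Changing the reference measure.** Let $X=(C_gU_g)_g$. Its $i$-th columns form a vector $x^i$, and $(x^i,W)$ has the law of $(x,W)$. We compare three laws:

- $\nu$, the conditional law of $X$ given $(W,U)$;
- $\gamma$, the standard Gaussian law on the same space;
- $\gamma_U$, the law of $(C_g'U_g)_g$ for fixed $U$ and new Gaussian matrices $C_g'$.

Each $x^i$ is Gaussian. Divergence from a product measure is superadditive, and it is convex in its first argument. Hence
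$$q\,I(x;W)\le\mathbb E\,\mathrm{KL}(\nu\|\gamma)=\mathbb E\,\mathrm{KL}(\nu\|\gamma_U)+\mathbb E\log\frac{d\gamma_U}{d\gamma}(X).\tag{7}$$
By data processing under $C\mapsto(C_gU_g)_g$ and by (5), the first term is at most $I(C;W,U)\le M+qL$.

Under $\gamma_U$, the rows of $X_g$ are independent with law $N(0,\Gamma_g)$. Thus
$$\log\frac{d\gamma_U}{d\gamma}(X)=\frac12\sum_g\Big[Jb\log\frac1{\det\Gamma_g}+\|X_g\|_F^2-\|X_g\Gamma_g^{-1/2}\|_F^2\Big].$$
We have $\mathbb E\|X_g\|_F^2=qJb$. The matrix $U_g\Gamma_g^{-1/2}$ has orthonormal columns, so Lemma F.2 gives
$$\mathbb E\|X_g\Gamma_g^{-1/2}\|_F^2\ge q\,\mathbb E\,\sigma_{\min}(C_g)^2\ge q(Jb-2b\sqrt J).$$
With (6), the second term of (7) is at most $q\,[2J(L+Gq)+Gb\sqrt J]$. Divide (7) by $q$ and use $L+2JL\le3JL$. ∎

## B. Leakage along the Tree

*Proof of Lemma 7.2.* We have $I_\varnothing=0$, which settles the case $m=0$. Let $m\ge1$. By (2), $\iota n/J\ge\iota J\ge4$. We can therefore fix an even integer $q\in[\iota n/(2J),\,\iota n/J]$.

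Let $v$ have height $t+1$, and put $\Omega_v^\circ=(\Omega_{v1},\dots,\Omega_{vJ})$.

**Before the subtree of $v$.** Consider the data $(F_\ell,x_\ell)$ of a phase outside this subtree. They involve no $Y_u$ with $u$ a strict descendant of $v$. They are therefore functions of $x_v$ and of primitive variables outside $\Omega_v^\circ$. The same holds for $R_v$. Hence $\Omega_v^\circ\to x_v\to(W_v,R_v)$ is a Markov chain, and
$$I(\Omega_v^\circ;W_v\mid R_v)=I_v.\tag{8}$$

**Sharing among the keys.** Let $u=vj$, $Z=(R_u,\rho_u)$ and $L_j=I(\kappa_u;W_u\mid C_u,Z)$. Conditioning on $(C_u,Z)$ is the same as conditioning on
$$\mathcal G_j=\big(R_v,\ (Y_{vi})_{i\le J},\ (\Omega_{vi})_{i<j}\big).$$
These variables determine $(F_\ell,x_\ell)$ for every leaf in the subtrees of $v1,\dots,v(j-1)$. So $W_u$ is a function of $W_v$, $\mathcal G_j$ and fresh noise. Data processing gives
$$L_j\le I(\Omega_{vj};W_v\mid\mathcal G_j).$$
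The $Y_{vi}$ are functions of $\Omega_v^\circ$. By the chain rule and (8),
$$\sum_jL_j\le I\big(\Omega_v^\circ;W_v\mid R_v,(Y_{vi})_{i\le J}\big)\le I_v.\tag{9}$$

**One level.** The variables $R_u$, $\rho_u$, $C_u$ and $\kappa_u$ are independent. Hence $I_u\le I(x_u;W_u\mid Z)$, and Lemma 7.1 applies for each value of $Z$, with $b=n_t/J$. Its bound is affine in $L$, so averaging over $Z$ gives
$$I_{vj}\le3JL_j+\frac Mq+2JGq+\frac{2^tN}{\sqrt J}.$$
By (2) and the choice of $q$, the last three terms are at most $2\iota N$, $2\iota N$ and $\iota N$. With (9),
$$\frac1J\sum_jI_{vj}\le3I_v+5\iota N.$$
Iterating from the root bounds the average over the leaves by $3^m\cdot5\iota N=N/20$. ∎

## C. Regret within a Phase

*Proof of Lemma 7.3.* We bound information through a predictor as in Yang and Barron (1999), using a GLM-tron update (Kakade et al., 2011). The passage from information to correlation follows Russo and Zou (2016).

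**The optimal actions.** Suppose $m\ge1$, and let $v$ have height $t+1$. The matrix $[C_{v1,g},\dots,C_{vJ,g}]$ is Gaussian of size $n_t\times n_t$, and $n_t/J\ge J$. By Lemma F.2, outside an event of probability $(J+1)e^{-J/16}$, its norm is at most $3\sqrt{n_t}$ and $\rho_{vi,g}^2\ge n_t/(2J)$ for all $i$. In that case $\|D_{vj,g}\|^2\le J+18J$.

By (2), $m(J+1)e^{-J/16}\le1/10$. Hence $\mathbb E\chi_{\ell,g}\ge9/10$, which also holds when $m=0$. Since $F_\ell$ is independent of $x_\ell$,
$$\mathbb E\sum_g\chi_{\ell,g}\|x_{\ell,g}\|_1\ge0.9\sqrt{2/\pi}\,N\ge0.7N.\tag{10}$$

**Information gained in the phase.** Fix $\ell$, write $z=x_\ell$, and index the episodes of the phase by $i\in[\tau]$. Let $\mathcal H_1=(W_\ell,R_\ell)$ and $\mathcal H_{i+1}=(\mathcal H_i,g_i,y_i)$. Since $z$ is independent of $R_\ell$, we have $I(z;\mathcal H_1)=I_\ell$.

The vector $\tilde a_i=(\chi_{\ell,g}a_{i,g})_g\in\mathbb R^N$ is a function of $\mathcal H_i$. Let $\xi_i$ equal $\Delta\tilde a_i$ on block $g_i$ and zero elsewhere. Then $\|\xi_i\|^2\le n\Delta^2$, and $y_i$ has conditional mean $f_i=\sigma(\langle\xi_i,z\rangle)$.

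For the analysis only, define
$$\hat z_1=0,\qquad\hat f_i=\sigma(\langle\xi_i,\hat z_i\rangle),\qquad\hat z_{i+1}=\hat z_i+\eta(y_i-\hat f_i)\xi_i.$$
The function $\sigma$ is nondecreasing and $1$-Lipschitz, so $(f_i-\hat f_i)\langle\xi_i,z-\hat z_i\rangle\ge(f_i-\hat f_i)^2$. Expanding the square,
$$\mathbb E\|\hat z_{i+1}-z\|^2\le\mathbb E\|\hat z_i-z\|^2-2\eta\,\mathbb E(f_i-\hat f_i)^2+\eta^2n\Delta^2.$$
Sum over $i$, use $\tau n\Delta^2=\alpha^2N$, and take $\eta=1/\alpha$. This gives $\sum_i\mathbb E(f_i-\hat f_i)^2\le\alpha N$.

The index $g_i$ is independent of $(z,\mathcal H_i)$, and $\hat f_i\in[1/4,3/4]$ is a function of $(\mathcal H_i,g_i)$. Therefore
$$I(z;g_i,y_i\mid\mathcal H_i)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(f_i)\,\|\,\mathrm{Ber}(\hat f_i)\big)\le\tfrac{16}3\,\mathbb E(f_i-\hat f_i)^2.$$
Since $\alpha\le1/100$, we obtain $I(z;\mathcal H_i)\le I_\ell+0.06N$ for every $i$.

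**The learner's actions.** We have $\|\tilde a_i\|^2\le N$, and $z$ is Gaussian. For every $\lambda>0$, Lemma F.1 gives
$$\lambda\,\mathbb E\langle\tilde a_i,z\rangle\le I(z;\mathcal H_i)+\lambda^2N/2.$$
Hence $\mathbb E\langle\tilde a_i,z\rangle\le\sqrt{2N(I_\ell+0.06N)}$. By concavity and Lemma 7.2, the average over all episodes is at most $\sqrt{0.22}\,N\le0.5N$. Subtracting this from (10) proves the lemma. ∎

## D. Proof of Theorem 6.1

**Choosing the parameters.** Let $\zeta=\iota^24^{-m-3}$ and $J=\lfloor\zeta Q^{1/m}\rfloor$.

Suppose first that $J\ge4^m\iota^{-2}$. Put $n=J\lfloor d/(2^{m+1}J)\rfloor$. Since $J\le\zeta\sqrt d$, we have $2^{-m-2}d\le n\le2^{-m-1}d$ and $J^2\le n$. Since $G\ge H/3$,
$$MJ\le\zeta d^2H\le\iota^2n^2G.$$
Also $(\zeta/2)^mQ\le P\le Q/4$. So (1) and (2) hold.

Otherwise, $Q$ is bounded by a constant depending only on $m$. We then run the construction with depth $0$, so that $P=1$, and take $n=\lfloor d/2\rfloor$. In the rest of this proof, $m$ denotes the depth actually used.

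In both cases $\alpha n\sqrt P$ is at least $d\sqrt Q$ times a constant that depends only on the $m$ of the theorem. In part (a) we also have $P\le\min\{Q,d/4\}$.

**Removing the clipping.** Let $\mathcal E$ be the event that $\|x_{\varnothing,g}\|\le4\sqrt d$ for all $g$. By Lemma F.2,
$$\Pr(\mathcal E^c)\le He^{-9d/2}\le e^{-7d/2}.$$
On $\mathcal E$, using $\tau\ge K/(2P)$, $G\le H/2$ and (1),
$$\|w_g\|^2\le\alpha^2\frac G\tau\cdot19^mP\cdot n\cdot16d\le\frac{16}{10^4}\cdot\frac{H^2d^2P^2}T\le\frac1{16}.$$
The clipping is thus inactive at every state and action.

**Linear parametrization.** Work on $\mathcal E$, and put $\bar\delta=(\delta_{s^+}+\delta_{s^-})/2$ and $\delta'=\delta_{s^+}-\delta_{s^-}$.

For part (a), let $e_\ell$ be the standard basis of $\mathbb R^P$, and take
$$\phi((\ell,A),a)=\tfrac1{\sqrt2}\big(e_\ell,\psi(A,a),0,0\big),\qquad\phi(s^+,a)=(0,0,1,0),\qquad\phi(s^-,a)=(0,0,0,1),$$
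$$\mu_h=\Big(\sqrt2\big[(1-p_h)\delta_{(\ell,A_{\ell,h})}+p_h\bar\delta\big]_\ell,\ \ \sqrt2\,p_hw_{h-1}\delta',\ \ \delta_{s^+},\ \ \delta_{s^-}\Big).$$
These reproduce the kernel of Section 5.2, and the reward is a coordinate of $\phi$. The dimension is $P+n_m+2\le d$. We have $\|\phi\|\le1$, and $\|\int v\,d\mu_h\|^2\le2P+3\le d$ for $\|v\|_\infty\le1$.

For part (b), let $s$ display $A$ and have successor $s'$. Take
$$\phi(\cdot\mid s,a)=\tfrac12\big(\delta_{s'},\ \bar\delta,\ \psi(A,a)\delta'\big),\qquad\phi(\cdot\mid s^\pm,a)=\tfrac12(\delta_{s^\pm},\delta_{s^\pm},0),$$
$$\theta_h=2\,(1-p_h,\ p_h,\ p_hw_{h-1}).$$
The dimension is $n_m+2\le d$. We have $\|\theta_h\|\le3$, and $\|\phi_V\|^2\le3/4$ for $V:\mathcal S\to[0,1]$.

In both cases we pad with zeros to dimension $d$. The features and rewards do not depend on the random tree. The hard family consists of the instances given by trees in $\mathcal E$.

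**Putting together.** An exit to $s^+$ at stage $g+1$ earns $H-g-1\ge H/4$. On $\mathcal E$, an episode of phase $\ell$ therefore has regret
$$\frac\Delta G\sum_g(H-g-1)\,\chi_{\ell,g}\big(\|x_{\ell,g}\|_1-\langle a_g,x_{\ell,g}\rangle\big)\ge\frac{H\Delta}{4G}\,\mathrm{Loss}.$$
We have $\mathrm{Loss}\le2\|x_\ell\|_1$ and $\mathbb E\|x_\ell\|_1^2\le N^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathrm{Loss}\cdot\mathbb 1_{\mathcal E^c}]\le2Ne^{-7d/4}\le N/10.$$
Lemma 7.3 now gives
$$\mathbb E[\operatorname{Regret}(K)\,\mathbb 1_{\mathcal E}]\ge P\tau\cdot\frac{H\Delta}{4G}\cdot\frac N{10}=\frac{\alpha HnP\sqrt{G\tau}}{40}\ge\frac\alpha{100}Hn\sqrt{PT}.$$
This holds for every seed, and hence after averaging over the seed. Some tree in $\mathcal E$ therefore gives at least this expected regret, which is at least $c_mHd\sqrt{QT}$. ∎

## E. Upper Bound in Bits

*Proof of Proposition 6.5.* Let $V_{k,h}\in[0,H]$ be the value functions of episode $k$, defined below. Put
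$$x_{k,h}=\phi_{V_{k,h+1}}(s_h^k,a_h^k)/H,\qquad y_{k,h}=V_{k,h+1}(s_{h+1}^k)/H.$$
For each stage, let $\Lambda=\mathbf I+\sum xx^\top$ and $b=\sum xy$, summed over past episodes.

The learner stores $\tilde\Lambda$ and $\tilde b$, obtained by rounding each entry of each summand to the nearest multiple of $1/(8dK)$. This takes $O(d^2H\log(dT))$ bits. We have $\|\tilde\Lambda-\Lambda\|\le1/8$ and $\|\tilde b-b\|\le1/8$, so $\tilde\Lambda\succeq\Lambda/2$.

Let $\tilde\theta=\tilde\Lambda^{-1}\tilde b$. By Lemma F.3, with probability at least $1-1/T$, for all $k$ and $h$,
$$\|\tilde\theta-\theta_h\|_{\tilde\Lambda}\le\sqrt2\big(\|b-\Lambda\theta_h\|_{\Lambda^{-1}}+\tfrac12\big)\le\beta=O\big(\sqrt{d\log T}\big).$$

Starting from $V_{k,H+1}=0$, the learner computes
$$Q_{k,h}=\big[r_h+\langle\phi_{V_{k,h+1}},\tilde\theta\rangle+\beta\|\phi_{V_{k,h+1}}\|_{\tilde\Lambda^{-1}}\big]_{[0,H]},\qquad V_{k,h}=\max_aQ_{k,h},$$
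and acts greedily. On the event above, backward induction gives $V_{k,h}\ge V_h^*$. On the same event,
$$[Q_{k,h}-r_h-\mathbb P_hV_{k,h+1}](s_h^k,a_h^k)\le H\min\{1,\,3\beta\|x_{k,h}\|_{\Lambda^{-1}}\}.$$
The expected sum of these residuals equals $\mathbb E\sum_k[V_{k,1}-V_1^{\pi^k}](s_1^k)$, and the failure event contributes $O(H)$. The Cauchy–Schwarz inequality and Lemma F.3 bound the expected regret by $O(H^2\beta\sqrt{dK\log T})=\widetilde O(\sqrt{H^3d^2T})$. ∎

## F. Auxiliary Lemmas

**Lemma F.1 (Donsker–Varadhan).** Let $Y'$ have the law of $Y$ and be independent of $X$. If $f(X,Y)$ is nonnegative or integrable, then
$$\mathbb Ef(X,Y)\le I(X;Y)+\log\mathbb Ee^{f(X,Y')}.$$

**Lemma F.2 (Davidson and Szarek, 2001, Theorem II.13; Laurent and Massart, 2000, Lemma 1).** Let $C$ be a $p\times q$ Gaussian matrix with $p\ge q$, and let $x\in\mathbb R^p$ be Gaussian. For $t\ge0$,
$$\mathbb E\sigma_{\min}(C)\ge\sqrt p-\sqrt q,\qquad\Pr(\|C\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2},$$
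$$\Pr(\|x\|>\sqrt p+t)\le e^{-t^2/2},\qquad\Pr(\|x\|^2<p/2)\le e^{-p/16}.$$

**Lemma F.3 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** Let $x_k\in\mathbb R^d$ be predictable with $\|x_k\|\le1$, and let $\eta_k$ be martingale differences with $|\eta_k|\le1$. Put $\Lambda_k=\mathbf I+\sum_{i<k}x_ix_i^\top$. With probability at least $1-\delta$, for all $k\le K$,
$$\Big\|\sum_{i<k}x_i\eta_i\Big\|_{\Lambda_k^{-1}}^2\le d\log(1+K)+2\log(1/\delta).$$
Moreover, $\sum_{k\le K}\min\{1,\|x_k\|_{\Lambda_k^{-1}}^2\}\le2d\log(1+K)$.
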